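# Hessian and Killing preconditioners: a classification of convergent damped Newton-like methods for strongly monotone generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Newton-like method for $Fx+Gx\ni0$ in a real Hilbert space when the approximate derivative is damped by a term $\lambda_n^{-1}B(x_n)$. Here $B$ is a $C^\infty$ field of coercive operators that does not depend on the problem. We determine all $B$ for which small nonsummable steps give convergence, from every feasible point, on every regular strongly monotone problem. Regular problems include the Lipschitz, strongly monotone variational inequalities on compact convex subsets of the domain of $B$. The necessary and sufficient condition is that $B$ be a positive scalar function times either a Hessian or a Killing tensor. The first family corresponds to Bregman methods. In dimension at least three, the second contains convergent methods that are not of Bregman type. For every other $B$, small steps fail on a quadratic saddle point problem in two variables, even if the exact derivative is used. In finite dimension we deduce the same classification for proximal methods with smooth nondegenerate kernels.

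*2020 Mathematics Subject Classification.* 47H05, 47J25, 49M15, 53B12, 65K15.

*Key words and phrases.* Generalized equation, variational inequality, Newton-like method, variable metric, Bregman distance, Killing tensor.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space of dimension at least two, $\mathcal L(\mathcal H)$ is the space of its bounded linear operators, and $\Omega\subseteq\mathcal H$ is nonempty, open and convex. Smooth means $C^\infty$. For a closed convex set $D$, we write $N_D$, $P_D$ and $d_D$ for the normal cone, the projection and the distance function. The derivative in the direction $u$ is $\partial_u$.

**Definition 1.1.** An operator $T:\mathcal H\to2^{\mathcal H}$ is *$\mu$-strongly monotone*, where $\mu>0$, if
$$\langle w-w',x-x'\rangle\ge\mu\|x-x'\|^2\qquad(w\in Tx,\ w'\in Tx').$$
It is *monotone* if this holds with $\mu=0$, and *maximal monotone* if in addition it has no proper monotone extension.

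**Definition 1.2.** A *preconditioner* is a smooth map $B:\Omega\to\mathcal L(\mathcal H)$ with coercive values, that is, $\inf_{\|v\|=1}\langle B(x)v,v\rangle>0$ for each $x$. The values need not be self-adjoint. A preconditioner $K$ with self-adjoint values is called:

(1) *Hessian* if $K=\nabla^2h$ for a smooth function $h$ on $\Omega$;

(2) *Killing* if, for all $x,y\in\Omega$,
$$\langle K(x)(x-y),x-y\rangle=\langle K(y)(x-y),x-y\rangle. \tag{1.1}$$

Differentiation and integration along segments show that (1.1) is equivalent to $\partial_u\langle K(x)u,u\rangle=0$ for all $x$ and $u$. This is the equation of Killing tensors in flat space. In $\mathbb R^\ell$ its solutions $\langle K(x)v,v\rangle$ are the quadratic forms in the quantities $v_i$ and $x_iv_j-x_jv_i$ (see [16]).

Given $F:D\to\mathcal H$ and a maximal monotone $G$ with $\operatorname{dom}G\subseteq D$, we seek $x$ such that
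$$Fx+Gx\ni0. \tag{1.2}$$
The choice $G=N_D$ gives the variational inequality on $D$. The choice $G=\partial\varphi+N_D$, with $\varphi$ convex and Lipschitz on $\mathcal H$, gives the mixed variational inequality
$$x\in D,\qquad \langle Fx,y-x\rangle+\varphi(y)-\varphi(x)\ge0\quad(y\in D). \tag{1.3}$$

The Newton-like method for (1.2) is
$$A_n(x_{n+1}-x_n)+Fx_n+Gx_{n+1}\ni0,\qquad A_n\in\mathcal L(\mathcal H). \tag{1.4}$$
When $A_n$ is coercive, $x_{n+1}$ exists and is unique ([11]; see also [13, Lemma 2.2]). For variational inequalities, (1.4) is the linear approximation method of Pang and Chan [12]. Kantorovich theorems for $A_n=F'(x_n)$ are given in [15, 17]. For $A_n=A(x_n)$, Sahu, Singh, Singh and Cho obtained the following result.

**Theorem 1.3** ([13, Theorem 2.3]). *Let $G$ be $\mu_0$-strongly monotone, let $\operatorname{dist}(0,Fx_0+Gx_0)\le\beta$, and let $\langle A(x_0)v,v\rangle\ge c_0\|v\|^2$. On the interior of $D$, suppose that*
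$$\|F'(x)-F'(y)\|\le\omega(\|x-y\|),\qquad \|A(x)-A(x_0)\|\le\omega_0(\|x-x_0\|)+l_0,$$
$$\|F'(x)-A(x)\|\le\omega_1(\|x-x_0\|)+l_1,$$
*where $\omega,\omega_0,\omega_1$ are continuous and nondecreasing, and $\omega(ts)\le\chi(t)\omega(s)$ for $t\in[0,1]$ with $\chi$ continuous and nondecreasing. Put $H=\int_0^1\chi$ and $\eta=\beta/(c_0+\mu_0)$. Suppose that*
$$(c_0+\mu_0-l_0-\omega_0(r))(\eta-r)+(H\omega(\eta)+\omega_1(r)+l_1)r=0$$
*has a least positive root $r$, that the closed ball of radius $r$ about $x_0$ is interior to $D$, and that*
$$H\omega(\eta)+\omega_0(r)+\omega_1(r)+l_0+l_1<c_0+\mu_0. \tag{1.5}$$
*Then (1.4) converges to a solution of (1.2).*

Condition (1.5) asks for a good starting point, a good approximation of $F'$, and little variation of $A$. The usual way to dispense with such requirements is damping.

**Algorithm 1.1.** Fix a preconditioner $B$ and $x_0\in\Omega\cap\operatorname{dom}G$. At step $n$, choose $\lambda_n>0$ and $M_n\in\mathcal L(\mathcal H)$, and solve (1.4) with
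$$A_n=M_n+\lambda_n^{-1}B(x_n).$$

The choice $M_n=F'(x_n)$ is a regularized Newton method, and $M_n=0$ is the variable metric forward–backward method. Small steps do not in general secure (1.5), since both of its sides grow like $\lambda_n^{-1}$. The variable metric theory of [5, 14] imposes summability conditions on the changes of the metric. For $B(x_n)$ these are conditions on the unknown trajectory.

Hessian metrics are the known way around this difficulty. They underlie the auxiliary problem principle [4] and Bregman proximal methods [6]; see [2] for related proximal distances. Mertikopoulos and Sandholm [10] define game dynamics for general Riemannian metrics and prove global convergence in strictly contractive games for Hessian ones. General metrics are also proposed in [8]. The closest result to ours is that of Alvarez, Bolte and Brahic [1], who characterize Hessian metrics as those for which all the vector fields $x\mapsto x-z$ are gradients. That theorem identifies the metrics to which the Bregman argument applies. We ask for which metrics the method converges.

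**Definition 1.4.** Problem (1.2) is *regular* for $B$ if:

(R1) $D\subseteq\Omega$ is bounded, closed and convex, and $F$ is Lipschitz on $D$;

(R2) $F+G$ is strongly monotone;

(R3) for some $\beta>0$, each set $Fx+Gx$ with $x\in\operatorname{dom}G$ contains a vector of norm at most $\beta$;

(R4) $B$ and $B'$ are bounded on $D$, and $B$ is uniformly coercive there.

We call $B$ *universal* if, for every regular problem and every $L>0$, there is $\bar\lambda>0$ with the following property. From every $x_0\in\operatorname{dom}G$, Algorithm 1.1 is well defined and converges in norm to the solution whenever
$$\|M_n\|\le L,\qquad 0<\lambda_n\le\bar\lambda,\qquad \sum_n\lambda_n=\infty .$$

For (1.3), condition (R3) follows from (R1). Condition (R4) is automatic when $D$ is compact.

Our main result, Theorem 2.6, states that **a preconditioner is universal if and only if it is a smooth positive scalar function times a Hessian or a Killing preconditioner.** Sufficiency in the Hessian case is the standard Bregman argument. To our knowledge, the necessity and the convergence of the Killing family are new. Corollary 2.8 extends the classification to smooth proximal kernels in finite dimension. Theorem 2.9 gives a residual estimate for an implicit Killing method on merely monotone problems with bounded domain, with any constant step. Section 3 applies the classification to three kinds of metrics.

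## 2. Convergence analysis

We begin with four geometric lemmas. For a self-adjoint preconditioner $B$, put
$$g_x(u,v)=\langle B(x)u,v\rangle,\qquad C(u;v,w)=\partial_u\,g(v,w),$$
$$S(u,v;w)=C(u;v,w)-C(v;u,w).$$
We say that (H), respectively (K), holds at $x$ if there is a linear functional $\alpha$, respectively $\zeta$, such that at $x$
$$S(u,v;w)=\alpha(u)g(v,w)-\alpha(v)g(u,w)\quad\text{for all }u,v,w, \tag{H}$$
$$C(u;u,u)=\zeta(u)g(u,u)\quad\text{for all }u. \tag{K}$$
Relation (K) also occurs in the theory of quadratic line complexes [7]. The functionals are unique, because for nonzero $u,v$ with $g(u,v)=0$,
$$\alpha(v)=-\frac{S(u,v;u)}{g(u,u)},\qquad \zeta(v)=\frac{C(v;v,v)}{g(v,v)}. \tag{2.1}$$
Hence each condition holds at $x$ as soon as it holds there on every finite-dimensional subspace. Replacing $B$ by $e^{-\phi}B$ preserves both conditions and subtracts $d\phi$ from $\alpha$ and $\zeta$.

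Let $P$ be a two-dimensional subspace with basis $u,v$. Write $g_{11},g_{12},g_{22}$ for the entries of $g$ in this basis, and put
$$\Delta=g_{11}g_{22}-g_{12}^2,\qquad p=S(u,v;u),\qquad q=S(u,v;v).$$
Restricted to $P$, condition (H) consists of two linear equations. They always have the solution
$$\alpha^P(u)=\frac{qg_{11}-pg_{12}}{\Delta},\qquad \alpha^P(v)=\frac{qg_{12}-pg_{22}}{\Delta}. \tag{2.2}$$
For a 1-form $\xi$, let $d\xi(u,v)=\partial_u\xi(v)-\partial_v\xi(u)$. The following property links convergence with geometry:

(P) *$B$ is self-adjoint, and $d\alpha^P(u,v)=0$ on $\Omega$ for every plane $P=\operatorname{span}\{u,v\}$.*

This property is also preserved when $B$ is replaced by $e^{-\phi}B$.

We use Poincaré's homotopy formula. If $\xi$ is a smooth 1-form on a convex neighbourhood of $0$ and $\mathcal I\xi(y)=\int_0^1\xi_{ty}(y)\,dt$, then
$$\xi_y(v)=d(\mathcal I\xi)_y(v)+\int_0^1t\,d\xi_{ty}(y,v)\,dt. \tag{2.3}$$

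In the first lemma, $d\alpha^P$ plays the role of the first Lyapunov quantity in the classical centre–focus problem.

**Lemma 2.1.** *Suppose that a preconditioner $B$ does not satisfy* (P). *After a translation, there are a plane $P$, a rotation $J$ of $P$ through a right angle, a closed disc $O\subset P\cap\Omega$ centred at $0$, and a function $V$, smooth near $O$ in $P$, such that $V(0)=0$ and*
$$V(y)>0,\qquad dV_y\big(-b(y)^{-1}Jy\big)>0\qquad(y\in O\setminus\{0\}).$$
*Here $b(y)=\Pi B(y)|_P$, and $\Pi$ is the orthogonal projection onto $P$.*

*Proof.* Suppose first that $B$ is not self-adjoint at some point, which we take to be $0$. For a suitable plane and a suitable choice between its two rotations, $b(0)=b_0+kJ$ with $b_0$ symmetric and positive definite and $k<0$. Let $V(y)=\frac12\langle b_0y,y\rangle$. The vector $X=-b(0)^{-1}Jy$ satisfies $\langle b_0X+kJX,y\rangle=0$, so $\langle b_0y,X\rangle=k\langle X,Jy\rangle$. Therefore
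$$dV_y\big(-b(y)^{-1}Jy\big)=-k\langle b(0)^{-1}Jy,Jy\rangle+O(\|y\|^3),$$
which is positive for small $y\ne0$.

Now suppose that $B$ is self-adjoint and that $d\alpha^P\ne0$ at $0$. On $P$, write $d\alpha^P_y(u,v)=\kappa(y)\langle Ju,v\rangle$, choosing $J$ so that $\kappa(0)<0$. Choose $O$ so that $\kappa<0$ on $O$. Put $\phi=\mathcal I\alpha^P$ and $\tilde g=e^{-\phi}g$ on $P\cap\Omega$. By (2.3), the form $\tilde\alpha=\alpha^P-d\phi$ associated with $\tilde g$ is
$$\tilde\alpha_y(v)=k(y)\langle Jy,v\rangle,\qquad k(y)=\int_0^1t\,\kappa(ty)\,dt<0\quad(y\in O).$$
Let $\xi_y(v)=\tilde g_y(y,v)$. By the symmetry of $\tilde g$ and by (H) on $P$,
$$d\xi_y(u,v)=\tilde\alpha_y(u)\tilde g_y(v,y)-\tilde\alpha_y(v)\tilde g_y(u,y).$$
In particular,
$$d\xi_{ty}(y,v)=-t^2k(ty)\,\tilde g_{ty}(y,y)\,\langle Jy,v\rangle .$$
Take $V(y)=\mathcal I\xi(y)=\int_0^1t\,\tilde g_{ty}(y,y)\,dt$, which is positive for $y\neq0$. Formula (2.3) gives
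$$dV_y(v)=\tilde g_y(y,v)+\sigma(y)\langle Jy,v\rangle,\qquad \sigma(y)=\int_0^1t^3k(ty)\,\tilde g_{ty}(y,y)\,dt,$$
and $\sigma<0$ on $O\setminus\{0\}$. For $v=-b(y)^{-1}Jy$, the first term is $-e^{-\phi}\langle y,Jy\rangle=0$. The second is $-\sigma(y)\langle b(y)^{-1}Jy,Jy\rangle>0$. □

Property (P) is a second-order equation for $B$. We next extract from it a first-order equation that factors.

**Lemma 2.2.** *Let $3\le\ell=\dim\mathcal H<\infty$, and let $B$ satisfy* (P). *At each point of $\Omega$, at least one of* (H) *and* (K) *holds.*

*Proof.* Fix the point. By (2.2), the equation $\Delta^2\,d\alpha^P(u,v)=0$ reads
$$\begin{aligned}&\Delta\,\big[\partial_u(qg_{12}-pg_{22})-\partial_v(qg_{11}-pg_{12})\big]\\&\qquad=(\partial_u\Delta)(qg_{12}-pg_{22})-(\partial_v\Delta)(qg_{11}-pg_{12}).\end{aligned} \tag{2.4}$$
At the fixed point, both sides are polynomials in $(u,v)$. They agree for all independent real pairs. Hence they agree for all complex pairs, the tensors being extended multilinearly.

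Take complex $u,v$ with $g(u,u)=g(u,v)=0$. Then $g_{11}=g_{12}=\Delta=0$ and $\partial_u\Delta=C(u;u,u)g_{22}$. Thus (2.4) becomes
$$g(v,v)^2\,C(u;u,u)\,S(u,v;u)=0. \tag{2.5}$$

Use real coordinates that are orthonormal for $g$. Put $\nu(u)=g(u,u)=\sum_iu_i^2$, and define the quadratic map $Q$ by $g(Q(u),v)=S(u,v;u)$. Suppose that $\nu(u)=0$ and $C(u;u,u)\ne0$. A subspace on which $\nu$ vanishes has dimension at most $\ell/2<\ell-1$. So the vectors with $\nu(v)\neq0$ are dense in the hyperplane $\{v:g(u,v)=0\}$. By (2.5), $Q(u)$ is orthogonal to this hyperplane, and hence is a multiple of $u$.

It follows that all the polynomials $C(u;u,u)(Q_iu_j-Q_ju_i)$ vanish on $\{\nu=0\}$. Since $\ell\ge3$, the polynomial $\nu$ is irreducible over $\mathbb C$, and by the Nullstellensatz it divides each of them. If $\nu$ divides $C(u;u,u)$, then (K) holds. Otherwise there are real linear forms $W_{ij}=-W_{ji}$ with
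$$Q_iu_j-Q_ju_i=\nu\,W_{ij}. \tag{2.6}$$

For $i\ne j$, evaluation at the basis vectors $e_k$ with $k\ne i,j$ shows that $W_{ij}=c_{ij}u_i-c_{ji}u_j$, where $c_{ij}=W_{ij}(e_i)$. For distinct $i,j,k$, (2.6) gives
$$W_{ij}u_k+W_{jk}u_i+W_{ki}u_j=0.$$
The coefficient of $u_iu_k$ yields $c_{ij}=c_{kj}$. Thus $c_{ij}=a_j$ for some vector $a$, and (2.6) says that $Q(u)+\nu(u)a$ is a multiple of $u$. Since $g(Q(u),u)=0$, we obtain for real $u$
$$Q(u)=g(a,u)u-\nu(u)a.$$

Put $\alpha=g(a,\cdot)$, and let $Z(u,v;w)$ be the difference of the two sides of (H). We have shown that $Z(u,v;u)=0$, and clearly $Z(u,u;w)=0$. So $Z$ is alternating. The cyclic sum of each side of (H) is zero, by the symmetry of $g$ and of $C(u;\cdot,\cdot)$. Hence $3Z=0$, which is (H). □

**Lemma 2.3.** *Let $B$ satisfy* (P). *If* (H) *holds throughout $\Omega$, then $B=e^\phi K$ with $\phi$ smooth and $K$ Hessian. If* (K) *holds throughout $\Omega$, the same is true with $K$ Killing.*

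*Proof.* Fix $e\neq0$. Under (H),
$$\alpha(v)\,g(e,e)=\alpha(e)g(e,v)-S(e,v;e),$$
and $\alpha(e)$ is given by (2.2) for a fixed plane containing $e$. So $\alpha$ is a smooth map from $\Omega$ to the dual of $\mathcal H$. It restricts to $\alpha^P$ on each plane $P$, and is therefore closed. By (2.3), $\alpha=d\phi$. For $K=e^{-\phi}B$ the tensor $S$ vanishes, that is, $(\partial_uK)v=(\partial_vK)u$. Hence $K=\Phi'$ for a smooth $\Phi:\Omega\to\mathcal H$. Since $K$ is self-adjoint, $\Phi$ is a gradient.

Under (K), polarization gives
$$C(v;e,e)+2C(e;e,v)=\zeta(v)g(e,e)+2\zeta(e)g(e,v). \tag{2.7}$$
Together with (2.1) for $\zeta(e)$, this shows that $\zeta$ is a smooth 1-form. We claim that, on each plane $P$,
$$\alpha^P=\tfrac32\,d\log\Delta-2\zeta . \tag{2.8}$$
A change of basis multiplies $\Delta$ by a constant. So we may check (2.8) at a given point on a vector $u$ belonging to a basis $u,v$ that is $g$-orthonormal there. By (K) and its polarization, at that point
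$$\partial_ug_{11}=\zeta(u),\qquad \partial_ug_{22}+2\partial_vg_{12}=\zeta(u).$$
Therefore
$$\alpha^P(u)=\partial_ug_{22}-\partial_vg_{12}=\tfrac32\partial_ug_{22}-\tfrac12\zeta(u)=\tfrac32\partial_u\Delta-2\zeta(u),$$
which proves (2.8). Property (P) now implies that $\zeta$ is closed, say $\zeta=d\phi$. Then $K=e^{-\phi}B$ satisfies $\partial_u\langle Ku,u\rangle=0$. □

It remains to rule out a preconditioner that passes from one family to the other inside $\Omega$.

**Lemma 2.4.** *If $B$ satisfies* (P), *then* (H) *holds throughout $\Omega$ or* (K) *holds throughout $\Omega$.*

*Proof.* In dimension two, (H) always holds. Let $3\le\ell=\dim\mathcal H<\infty$.

We first note that a Killing preconditioner $K$ on a ball is a polynomial. Indeed, $k(x,y)=\langle K(x)(x-y),x-y\rangle$ is a polynomial in $x$ by (1.1), and for fixed $y$ and small $v$,
$$2\langle K(x)v,v\rangle=k(x,y+v)+k(x,y-v)-2k(x,y).$$
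The polynomial extension of $K$ satisfies (1.1) on the whole space.

Multiply $B$ by a positive function so that $g(e,e)\equiv1$ for a fixed vector $e$. Let $Z[g]$ be the difference of the two sides of (H) for
$$\alpha(u)=\frac1{\ell-1}\sum_{i,j}g^{ij}S(u,e_i;e_j),$$
where $(e_i)$ is a fixed basis and $(g^{ij})$ is the inverse matrix of $g$. Taking the trace in (H) shows that (H) holds at a point exactly when $Z[g]$ vanishes there. The components of $Z[g]$ are rational in those of $g$ and its first derivatives, with denominator $\det g$.

Suppose that $Z[g]\not\equiv0$. Let $U$ be the nonempty open set where some derivative of $Z[g]$, of order zero or more, is nonzero. The points where $Z[g]\ne0$ are dense in $U$. Condition (K) holds at these points by Lemma 2.2, and it passes to limits by (2.1). So it holds on $U$. By Lemma 2.3, on each ball in $U$ we have $B=K/\langle Ke,e\rangle$ for a Killing polynomial $K$. In particular, $B$ is real analytic on $U$.

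Fix a component $U_0$ of $U$, a ball $U_1\subseteq U_0$, and the corresponding $K$. By analytic continuation,
$$K=\langle Ke,e\rangle B\quad\text{on }U_0. \tag{2.9}$$
Suppose that $U_0$ has a boundary point $y\in\Omega$. Then $y\notin U$, and (2.9) holds at $y$ by continuity. Applying (1.1) with $x\in U_1$ shows that $K(y)\neq0$. Hence $\langle K(y)e,e\rangle\neq0$.

The rational bilinear form $\bar g$ defined by $K/\langle Ke,e\rangle$ is thus analytic and positive definite near $y$. It agrees with $g$ at the nearby points of $U_0$. So all derivatives of $Z[\bar g]$ at $y$ equal those of $Z[g]$, which vanish because $y\notin U$. The rational tensor $Z[\bar g]$ is therefore identically zero. This gives $Z[g]=0$ on $U_1\subseteq U$, a contradiction. Consequently $U_0=\Omega$, and (K) holds throughout $\Omega$.

Finally, let $\dim\mathcal H=\infty$. Suppose that (H) fails at $x_1$ and (K) fails at $x_2$. Both failures occur on a finite-dimensional subspace $E$, which we may take to contain $x_2-x_1$ and to have dimension at least three. The restriction of $g$ to $\Omega\cap(x_1+E)$ satisfies (P), and this contradicts the finite-dimensional case. □

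We turn to convergence. The next theorem has the form of a Kantorovich theorem, but the initial residual may be arbitrarily large and $M_n$ need not be close to $F'$.

**Theorem 2.5.** *Let $D\subseteq\Omega$ be closed and convex, let $F$ be $L$-Lipschitz on $D$ with $L>0$, and let $G$ be maximal monotone with $\operatorname{dom}G\subseteq D$. Suppose that $T=F+G$ is $\mu$-strongly monotone. Let $K$ be a self-adjoint preconditioner that is $\Lambda$-Lipschitz on $D$ and satisfies $mI\le K\le\bar mI$ there, with $m>0$. Assume one of the following:*

(1) *$K$ is Killing, and $Tx_0$ contains a vector $w_0$ with $\|w_0\|\le\beta$;*

(2) *$K$ is Hessian, $x_0\in\operatorname{dom}G$, and* (R3) *holds with constant $\beta$.*

*Put $\gamma=2L+2\Lambda\beta/m$, and suppose that*
$$\|M_n\|\le L,\qquad 0<\lambda_n\le\min\Big\{\frac m{2\gamma},\frac{\mu m}{\gamma^2}\Big\},\qquad\sum_n\lambda_n=\infty .$$
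*Then* (1.2) *has a unique solution $x^*$, Algorithm 1.1 with $B=K$ is well defined, and*
$$\|x_n-x^*\|\le\frac\beta\mu\sqrt{\frac{\bar m}m}\;\prod_{k<n}\Big(1+\frac{\mu\lambda_k}{3\bar m}\Big)^{-1/2}\longrightarrow0 . \tag{2.10}$$

*Proof.* Since $\lambda_nL\le m/4$, each $A_n$ is coercive, so the iterates exist in $\operatorname{dom}G$. For a given $n$, write $K_n=K(x_n)$, $\lambda=\lambda_n$, $s=x_{n+1}-x_n$ and $u=s/\lambda$. By (1.4),
$$w_{n+1}:=e_n-K_nu\in Tx_{n+1},\qquad e_n=Fx_{n+1}-Fx_n-M_ns,$$
and $\|e_n\|\le2L\lambda\|u\|$. For every $w\in Tx_n$,
$$\langle w_{n+1}-w,u\rangle\ge\mu\lambda\|u\|^2. \tag{2.11}$$
Since $2L\lambda\le m/2$, this implies
$$\langle K_nu,u\rangle\le-2\langle w,u\rangle . \tag{2.12}$$

(1) Put $r_n^2=\langle K_n^{-1}w_n,w_n\rangle$, so that $r_0\le\beta/\sqrt m$. Assume inductively that $r_n\le r_0$. By (2.12) and the Cauchy–Schwarz inequality, $\langle K_nu,u\rangle^{1/2}\le2r_n$, and so $\|u\|\le2\beta/m$. Hence the vector
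$$z=w_{n+1}+K_{n+1}u=e_n+(K_{n+1}-K_n)u$$
satisfies $\|z\|\le\lambda\gamma\|u\|$. Completing squares gives
$$\begin{aligned}r_{n+1}^2&=\langle K_{n+1}^{-1}z,z\rangle-2\langle w_{n+1},u\rangle-\langle K_{n+1}u,u\rangle,\\ r_n^2&\ge-2\langle w_n,u\rangle-\langle K_nu,u\rangle .\end{aligned}$$
The last terms of these two lines are equal by (1.1). Subtracting and using (2.11), we get
$$r_{n+1}^2-r_n^2\le\Big(\frac{\lambda^2\gamma^2}m-2\mu\lambda\Big)\|u\|^2\le-\mu\lambda\|u\|^2 ,$$
which continues the induction. Moreover,
$$r_{n+1}\le\frac{\|z\|}{\sqrt m}+\sqrt{\bar m}\,\|u\|\le\tfrac32\sqrt{\bar m}\,\|u\|.$$
Thus $\big(1+\mu\lambda/(3\bar m)\big)r_{n+1}^2\le r_n^2$, and $\|w_n\|\le\sqrt{\bar m}\,r_n\to0$.

Since $\mu\|x_n-x_k\|\le\|w_n-w_k\|$, the iterates converge to some $x^*\in D$. The graph of $G$ is closed, so $x^*$ solves (1.2). Strong monotonicity gives uniqueness and $\|x_n-x^*\|\le\|w_n\|/\mu$. This proves (2.10).

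(2) The solution $x^*$ exists by part (1), applied with $K=I$ and a small constant step. Let $K=\nabla^2h$, $d_n=\|x_n-x^*\|$ and
$$V_n=h(x^*)-h(x_n)-\langle\nabla h(x_n),x^*-x_n\rangle .$$
Then $\frac m2d_n^2\le V_n\le\frac{\bar m}2d_n^2$. By (2.12) and (R3), $\|s\|\le2\lambda\beta/m$. Therefore
$$\|\nabla h(x_{n+1})-\nabla h(x_n)+\lambda w_{n+1}\|\le2L\lambda\|s\|+\tfrac12\Lambda\|s\|^2\le\lambda\gamma\|s\| .$$
The three-point identity for Bregman distances now gives
$$\begin{aligned}V_{n+1}-V_n&\le\langle\nabla h(x_{n+1})-\nabla h(x_n),x_{n+1}-x^*\rangle-\tfrac m2\|s\|^2\\&\le-\lambda\mu d_{n+1}^2+\lambda\gamma\|s\|d_{n+1}-\tfrac m2\|s\|^2\\&\le-\lambda\Big(\mu-\frac{\lambda\gamma^2}{2m}\Big)d_{n+1}^2\le-\frac{\lambda\mu}{\bar m}V_{n+1}.\end{aligned}$$
Since $d_0\le\beta/\mu$, (2.10) follows. □

We can now prove the classification.

**Theorem 2.6.** *A preconditioner $B$ on $\Omega$ is universal if and only if*
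$$B=\rho K,\quad\text{with }\rho:\Omega\to(0,\infty)\text{ smooth and }K\text{ Hessian or Killing}. \tag{2.13}$$
*In dimension two, $K$ can be taken to be Hessian.*

*If* (2.13) *fails, there is a problem of each of the following kinds, with its solution in $\Omega$:*

(1) *the variational inequality of*
$$\min_{|s|\le r}\,\max_{|t|\le r}\ \Big(\frac\varepsilon2s^2-st-\frac\varepsilon2t^2\Big),\qquad \varepsilon>0,$$
*on a square in an affine plane, together with a nonempty relatively open set of starting points;*

(2) *an equation with $G=0$ and $F$ Lipschitz and strongly monotone on $\mathcal H$, together with a nonempty open set of starting points.*

*For each of these problems and every $L>0$, there is $\bar\lambda>0$ such that all sequences of Algorithm 1.1 from these starting points, with $\lambda_n\le\bar\lambda$ and $\|M_n\|\le L$, are well defined and stay at a positive distance from the solution.*

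*Proof.* Suppose that (2.13) holds, and consider a regular problem. Then $B$ satisfies (H) with $\alpha=d\log\rho$, or (K) with $\zeta=d\log\rho$. By (2.1) and (R4), $d\log\rho$ is bounded on $D$. So $\log\rho$ is Lipschitz and bounded on $D$, and $K$ satisfies the bounds in Theorem 2.5. Algorithm 1.1 for $B$ is the same algorithm for $K$ with steps $\lambda_n/\rho(x_n)$. Hence $B$ is universal by Theorem 2.5.

By Lemmas 2.3 and 2.4, property (P) implies (2.13), with $K$ Hessian in dimension two. It therefore suffices to construct problems (1) and (2) when (P) fails. Problem (1) is regular, so it shows that $B$ is then not universal.

Use the notation of Lemma 2.1. Choose a closed square $D$, centred at $0$, in the relative interior of $O$. Choose $c>0$ so that $\{y\in O:V(y)\le4c\}\subseteq\frac12D$, and put
$$\Sigma=\{y\in O:c\le V(y)\le4c\},\qquad F=\varepsilon I+J\Pi,\qquad X(y)=-b(y)^{-1}Fy .$$
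Since $\Sigma$ is compact and $0\notin\Sigma$, we can fix $\varepsilon,\delta>0$ such that
$$dV_y(X(y))\ge\delta\qquad(y\in\Sigma). \tag{2.14}$$

(1) Take $G=N_D$. In suitable orthonormal coordinates on $P$, this is the stated saddle point problem, and its solution is $0$. Fix $L$, and let $m$ be a coercivity constant for $B$ on $D$. Testing (1.4) with $s_n=x_{n+1}-x_n$ gives $(m/\lambda_n-L)\|s_n\|\le\|Fx_n\|$. So $s_n=O(\lambda_n)$, uniformly for $x_n\in D$, when $\bar\lambda$ is small.

If $V(x_n)>4c$, then $V(x_{n+1})\ge c$ for small $\bar\lambda$. If $x_n\in\Sigma$, then $x_{n+1}$ lies in the relative interior of $D$, where $N_D=P^\perp$. Projecting (1.4) onto $P$ gives $s_n=\lambda_nX(x_n)+O(\lambda_n^2)$. By (2.14), for small $\bar\lambda$,
$$V(x_{n+1})\ge V(x_n)+\delta\lambda_n-O(\lambda_n^2)\ge V(x_n).$$
Thus the compact set $\{y\in D:V(y)\ge c\}$ is invariant. It has nonempty relative interior and does not contain $0$.

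(2) For $\tau>0$, the operator $F_\tau=F+\tau(I-P_D)$ is Lipschitz and strongly monotone, and it vanishes at $0$. Put $Y(x)=-B(x)^{-1}F_\tau x$ and $a(y)=(b(y)^{*})^{-1}\nabla V(y)\in P$. Near $D$, define
$$W(x)=V(\Pi x)+\langle B(\Pi x)(x-\Pi x),a(\Pi x)\rangle .$$
For $y\in D$ and $v\in\mathcal H$,
$$dW_y(v)=dV_y(\Pi v)+\langle B(y)(v-\Pi v),a(y)\rangle=\langle B(y)v,a(y)\rangle . \tag{2.15}$$
Since $D$ is compact, it has a uniform neighbourhood in $\Omega$ on which $\Pi x\in O$, the operator $B^{-1}$ is uniformly coercive, and $W$ and $B^{-1}$ are bounded together with their first two derivatives.

The function $\psi=\frac12d_D^2$ has the Lipschitz gradient $I-P_D$. On that neighbourhood,
$$d\psi_x(Y(x))\le c_1d_D(x)-c_2\tau\,d_D(x)^2,$$
with $c_1,c_2>0$ independent of $\tau$. Let $\theta=4c_1/c_2$ and $\mathcal T=\{d_D\le\theta/\tau\}$, with $\tau$ large. Then
$$d\psi_x(Y(x))\le-\frac{c_1\theta}{2\tau}\qquad\text{if }\ \frac\theta{2\tau}\le d_D(x)\le\frac\theta\tau. \tag{2.16}$$

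On $\mathcal T$, the values of $F_\tau$ are bounded independently of $\tau$, and $W-V\circ\Pi=O(1/\tau)$. Suppose that $x\in\mathcal T$ and $2c\le W(x)\le3c$. For large $\tau$, the point $y=\Pi x$ lies in $\Sigma$. So $P_Dx=y$ and $F_\tau x-Fy\in P^\perp$. By (2.15) and (2.14),
$$dW_x(Y(x))=-\langle F_\tau x,a(y)\rangle+O(1/\tau)=dV_y(X(y))+O(1/\tau)\ge\delta/2 \tag{2.17}$$
once $\tau$ is large enough. Fix such a $\tau$.

On $\mathcal T$, the steps of Algorithm 1.1 are $\lambda_nY(x_n)+O(\lambda_n^2)$. Let $\bar\lambda$ be small. By (2.16), a step decreases $\psi$ if $d_D(x_n)\ge\theta/(2\tau)$, and otherwise it is too short to leave $\mathcal T$. By (2.17), a step increases $W$ if $2c\le W(x_n)\le3c$. If $W(x_n)>3c$, it is too short to reach $\{W<2c\}$. Hence the closed set $\{x\in\mathcal T:W(x)\ge2c\}$ is invariant. It does not contain $0$, and the corners of $D$ are among its interior points. □

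**Remark 2.7.** We comment on the scope of these theorems.

(1) In contrast with Theorem 1.3, Theorem 2.5 needs no derivative of $F$ and no smallness of the residual or of the variation of $K$. It requires instead that $F+G$ be strongly monotone on its whole domain.

(2) The two families converge for different reasons. For a Hessian, a distance to the solution decreases. For a Killing tensor, a norm of the residual decreases. The latter argument is classical for a constant metric [3] and has analogues in game dynamics [9]. Identity (1.1) is what allows it to survive a change of metric.

(3) The negative statement concerns small steps and a field $B$ fixed before the problem. The undamped Newton method solves problem (1) in one step. We make no claim about the classification of fields with only finite smoothness.

Because the operators $M_n$ are arbitrary, Theorem 2.6 also applies to nonlinear proximal schemes. An example is $\Psi(x,y)=\nabla_y\,\mathfrak d(y,x)$ for a smooth distance-like function $\mathfrak d$.

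**Corollary 2.8.** *Let $\dim\mathcal H<\infty$, and let $\Psi:\Omega\times\Omega\to\mathcal H$ be smooth. Suppose that $\Psi(x,x)=0$, that $\langle\Psi(x,y),y-x\rangle>0$ for $y\neq x$, and that $B(x)=\partial_y\Psi(x,y)|_{y=x}$ is coercive. Consider*
$$\Psi(x_n,x_{n+1})+\lambda(F+G)x_{n+1}\ni0,\qquad x_0\in\operatorname{dom}G. \tag{2.18}$$
*For regular problems such sequences exist, and:*

(1) *if $B$ satisfies* (2.13), *then for every regular problem they converge to the solution when $\lambda$ is sufficiently small;*

(2) *otherwise, for every $\lambda>0$, there are an affine strongly monotone variational inequality on a square and a starting point from which none of them converges to the solution.*

*Proof.* Brouwer's theorem, applied on $D$ to
$$y\mapsto(I+\lambda G)^{-1}\big(y-\Psi(x_n,y)-\lambda Fy\big),$$
gives $x_{n+1}$. By Taylor's formula and compactness, there are $m',c'>0$ such that on $D\times D$,
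$$\langle\Psi(x,y),y-x\rangle\ge m'\|y-x\|^2,\qquad\|\Psi(x,y)-B(x)(y-x)\|\le c'\|y-x\|^2 .$$
Monotonicity and (R3) give $\|s_n\|\le\lambda\beta/m'$ for $s_n=x_{n+1}-x_n$. Hence
$$\lambda^{-1}\big(\Psi(x_n,x_{n+1})-B(x_n)s_n\big)+Fx_{n+1}-Fx_n=M_ns_n$$
for an operator $M_n$ of rank at most one with $\|M_n\|\le c'\beta/m'+\operatorname{Lip}F$. This bound does not depend on $\lambda$, and (2.18) is an instance of Algorithm 1.1.

Theorem 2.6 now gives (1), and it gives (2) for some small step $\lambda_*$. For any other $\lambda$, replace $F$ by $(\lambda_*/\lambda)F$. The normal cone is unchanged by scaling, so the sequences are the same. □

Our last theorem shows that, when the Killing metric is evaluated at the new point, the residual tends to zero without strong monotonicity or small steps. The rate has the same order as for the classical proximal point method [3].

**Theorem 2.9.** *Let $D\subseteq\Omega$ be closed and convex, with diameter $R<\infty$. Let $K$ be Killing, with $mI\le K\le\bar mI$ on $D$ and $m>0$. Let $T$ be maximal monotone with $\operatorname{dom}T\subseteq D$, and let $\lambda>0$. Every sequence in $D$ with*
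$$K(x_{n+1})(x_{n+1}-x_n)+\lambda Tx_{n+1}\ni0$$
*satisfies*
$$\operatorname{dist}(0,Tx_{n+1})\le\frac{6\,\bar m^{3/2}R}{\lambda\sqrt{mn}}\qquad(n\ge1).$$
*If $D$ is compact, such a sequence exists from every $x_0\in D$, and its cluster points are zeros of $T$.*

*Proof.* Put $s_n=x_{n+1}-x_n$ and $K_n=K(x_n)$. By (1.1), we may define $t_n\ge0$ by
$$t_n^2=\langle K_{n+1}s_n,s_n\rangle=\langle K_ns_n,s_n\rangle .$$
For $n\ge1$, monotonicity gives $t_n^2\le\langle K_ns_{n-1},s_n\rangle$. Expanding $\langle K_n(s_n-s_{n-1}),s_n-s_{n-1}\rangle$, we obtain
$$m\|s_n-s_{n-1}\|^2\le t_{n-1}^2-t_n^2 .$$
In particular, $(t_n)$ is nonincreasing. With $y_k=x_k-x_{2n+1}$, summation by parts and the Cauchy–Schwarz inequality yield
$$\frac{n\,t_{2n}^2}{\bar m}\le\sum_{k=n}^{2n}\|s_k\|^2=-\langle s_n,y_n\rangle-\sum_{k=n+1}^{2n}\langle s_k-s_{k-1},y_k\rangle\le2R\sqrt{\frac nm}\;t_n .$$
So $a_n=\sqrt n\,t_n$ satisfies $a_{2n}^2\le c\,a_n$, where $c=4\bar mR/\sqrt m$. As $a_1\le c$, we have $a_{2^j}\le c$ for all $j$. Hence $t_n\le c\sqrt{2/n}$ for all $n\ge1$. The estimate follows from $\|K_{n+1}s_n\|\le\sqrt{\bar m}\,t_n$.

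The map $\Gamma(y)=(K(y)+\lambda T)^{-1}K(y)x_n$ sends $D$ into $D$. Monotonicity gives $m\|\Gamma(y)-\Gamma(y')\|\le R\|K(y)-K(y')\|$, so $\Gamma$ is continuous. If $D$ is compact, Schauder's theorem provides a fixed point $x_{n+1}$. Cluster points are zeros of $T$ because its graph is closed. □

## 3. Examples

**Example 3.1** (a universal preconditioner that is not of Bregman type). Let $J\in\mathcal L(\mathcal H)$ be skew-adjoint, let $a(x)=a_0+Jx$, and put
$$K(x)v=v+\langle a(x),v\rangle a(x).$$
Since $\langle a(x)-a(y),x-y\rangle=0$, identity (1.1) holds. So $K$ is universal on $\mathcal H$.

In $\mathbb R^3$, take $a(x)=(-x_2,x_1,1)$. Then $g_{13}=-x_2$ and $g_{23}=x_1$, so
$$S(e_1,e_2;e_3)=\partial_1g_{23}-\partial_2g_{13}=2.$$
At the origin, (H) would force this number to be zero. Thus $K$ is not a scalar function times a Hessian.

No smooth substitute for the Bregman distance exists either. Suppose that $V\in C^2(\mathbb R^3)$ satisfies
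$$dV_x\big(-K(x)^{-1}Fx\big)\le0$$
for all $x$ and all linear strongly monotone $F$. All these problems have the solution $0$. For $x\ne0$, the vectors $Fx$ fill the half-space $\{w:\langle w,x\rangle>0\}$. Hence $\nabla V=\sigma Y$ away from $0$, where $\sigma$ is a scalar $C^1$ function and
$$Y=K(x)x=(x_1-x_2x_3,\ x_2+x_1x_3,\ 2x_3).$$
Since $\operatorname{curl}Y=(-x_1,-x_2,2x_3)$, we obtain
$$0=\langle\nabla V,\operatorname{curl}\nabla V\rangle=\sigma^2\,(4x_3^2-x_1^2-x_2^2).$$
So $\sigma=0$ on a dense set, and $V$ is constant.

**Example 3.2** (diagonal scaling). A diagonal preconditioner on $\Omega\subseteq\mathbb R^\ell$ is universal if and only if
$$B(x)=\rho(x)\operatorname{diag}\big(k_1(x_1),\dots,k_\ell(x_\ell)\big)$$
with smooth positive functions $\rho$ and $k_i$. Indeed, a diagonal Hessian satisfies $\partial_jK_{ii}=\partial_iK_{ij}=0$ for $j\ne i$. A diagonal Killing tensor satisfies $\sum_{i,j}(\partial_jK_{ii})u_ju_i^2=0$ and is therefore constant. Conversely, the displayed diagonal matrix is the Hessian of a separable function.

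For instance, $B=\operatorname{diag}(1,e^{x_1x_2})$ is not universal. The outward drift is visible directly. For $Jx=(-x_2,x_1)$,
$$\langle x,-B(x)^{-1}Jx\rangle=x_1x_2\,(1-e^{-x_1x_2}),$$
which is positive off the coordinate axes.

**Example 3.3** (factorized semidefinite problems). Let $\mathcal H$ be the space of real symmetric matrices of order at least two, with the trace inner product, and let $\Omega$ be the positive definite cone. If $X=YY^{\mathsf T}$ and $\dot Y=-F(X)Y$, then $\dot X=-(XF(X)+F(X)X)$. The corresponding preconditioner $B(X)$ is the inverse of $U\mapsto XU+UX$. Up to a constant, it is the Bures–Wasserstein metric. Writing $\tilde U=B(X)U$, we have
$$C(W;U,V)=-2\operatorname{tr}(W\tilde U\tilde V).$$

Let $X$ be diagonal, with first two entries $a\ne b$, and let $E_{ij}$ be the matrix units. The matrices $E_{11}$, $E_{22}$ and $U=E_{12}+E_{21}$ are $g$-orthogonal, and
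$$S(E_{11},E_{22};E_{22})=0,\qquad S(E_{11},U;U)=\frac{b-a}{a(a+b)^2}.$$
Under (H), the first equation would give $\alpha(E_{11})=0$ and the second $\alpha(E_{11})\neq0$. So (H) fails. For $W=sE_{11}+tE_{22}$,
$$C(W;W,W)=-\frac{s^3}{2a^2}-\frac{t^3}{2b^2},\qquad g(W,W)=\frac{s^2}{2a}+\frac{t^2}{2b}.$$
The second polynomial does not divide the first, so (K) fails too. By Theorem 2.6, there is a Lipschitz strongly monotone equation, with a positive definite solution, on which Algorithm 1.1 with this metric and small steps fails from an open set of starting points. The Hessian metrics of $-\log\det X$ and $\operatorname{tr}(X\log X)$ on the same cone are universal.
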